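\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{The KLR-theorem for several samples with matrix coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Take $m$ independent samples $X_{k1},\ldots,X_{kn}$ of size $n\geq 3$ from populations in $\R^d$ with finite means, and put $S_j=X_{1j}+\ldots+X_{mj}$. We prove that the relation
\[E\{A_1\bar X_1+\ldots+A_m\bar X_m\mid S_1-\bar S,\ldots,S_n-\bar S\}={\rm const}\]
forces all the populations to be Gaussian if and only if every convex combination of the matrices $A_1,\ldots,A_m$ has trivial kernel. For $d=1$, $m=2$ this is the condition $ab>0$ of Kagan (2019). The proof rests on a matrix form of the Linnik--Zinger theorem.\\
For two samples with nonvanishing characteristic functions, and square matrices with at least one invertible convex combination, we also find all the non-Gaussian solutions.
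\end{abstract}

\section{Introduction and ancillary lemmas}

Suppose $X_1,\ldots,X_n$, $n\geq 3$, is a sample from a population on the line with a finite mean. By the KLR-theorem (Kagan {\it et al.} (1965); Kagan {\it et al.} (1973), Ch.~5), the regression of the sample mean $\bar X$ on the residuals $X_j-\bar X$ is constant only if the population is Gaussian. Kagan (2019) added a second, independent sample $Y_1,\ldots,Y_n$ and considered
\begin{equation}\label{kagan}
E\{a\bar X+b\bar Y\mid X_j+Y_j-\bar X-\bar Y,\ j=1,\ldots,n\}={\rm const}.
\end{equation}
His main theorem says that, for finite variances and $ab>0$, (\ref{kagan}) holds exactly when both populations are Gaussian. For $a=1$, $b=-1$ and nonvanishing characteristic functions he showed that, up to a shift, the two laws coincide or differ by a Gaussian component.

We consider independent random vectors $X_{kj}$ in $\R^d$, $1\leq k\leq m$, $1\leq j\leq n$, with $E|X_{kj}|<\infty$, and real $p\times d$ matrices $A_1,\ldots,A_m$. With $\bar X_k=\frac1n\sum_jX_{kj}$, $S_j=\sum_kX_{kj}$ and $\bar S=\frac1n\sum_jS_j$, the relation to be studied is
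\begin{equation}\label{rel}
E\{A_1\bar X_1+\ldots+A_m\bar X_m\mid S_1-\bar S,\ldots,S_n-\bar S\}={\rm const}.
\end{equation}
Theorem 1 shows that for $n\geq3$ it forces all $X_{kj}$ to be Gaussian if and only if
\begin{equation}\label{C}
\ker(\lambda_1A_1+\ldots+\lambda_mA_m)=\{0\}\quad\mbox{whenever }\lambda_k\geq0,\ \sum_k\lambda_k=1.
\end{equation}
The matrices need not commute, be symmetric or be diagonalizable. Theorem 2 solves (\ref{rel}) without (\ref{C}), for two samples with nonvanishing characteristic functions and square matrices having an invertible convex combination. Throughout, Gaussian laws may be degenerate.

Kagan's proof uses the theorem of Zinger and Linnik (1955): if a product of positive powers of characteristic functions agrees near the origin with a Gaussian characteristic function, then all the factors are Gaussian. For positive scalar coefficients his argument extends with little change to $m$ samples and to first moments. The difficulty lies in the matrices. Regression characterizations with matrix coefficients were obtained by Khatri and Rao (1972), from functional equations in which the unknown functions are evaluated at different linear forms. Relation (\ref{rel}) leads instead to equation (\ref{grad}) below, where they all have the same argument. That equation can have many non-polynomial solutions even under (\ref{C}), the Cauchy--Riemann system being a special case, so positive definiteness has to be used.

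The following lemma does this. Its case $p=d=1$ contains the Linnik--Zinger theorem; we have not found the matrix statement in the literature. The logarithm of a characteristic function always means the continuous branch vanishing at the origin.

\begin{lemma}
Assume (\ref{C}). Let $X_1,\ldots,X_m$ be random vectors in $\R^d$ with finite means and characteristic functions $f_k$, and set $\psi_k=\log f_k$ near the origin. If
\begin{equation}\label{grad}
\sum_{k=1}^mA_k\nabla\psi_k(t)=Q(t)
\end{equation}
near the origin for a polynomial map $Q$, then all $X_k$ are Gaussian.
\end{lemma}

The plan of the proof (moments, then analyticity, then entire functions without zeros) is the classical one for theorems of Cram\'er and Linnik--Zinger type. In the scalar case one integrates (\ref{grad}) and bounds each factor by means of the product. In general there is no such product here, and Lemmas 2 and 3 take its place.

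We first draw a consequence of (\ref{C}). For a unit vector $x$, the convex hull of $A_1x,\ldots,A_mx$ misses the origin, so some $w\in\R^p$ has $\ip{w}{A_kx}>0$ for all $k$. By a partition of unity, $w=w(x)$ can be chosen continuous on the unit sphere, and by the Weierstrass theorem it can be chosen polynomial. The inequalities survive when $w(x)$ is replaced by $w(x)-w(-x)$, which has only terms of odd degree. Multiply these terms by suitable powers of $|x|^2$ and rescale. This gives a homogeneous polynomial map $w$ of odd degree $N-1$ with
\begin{equation}\label{P}
P_k(x):=\ip{w(x)}{A_kx}\geq|x|^N,\qquad x\in\R^d,\quad k=1,\ldots,m.
\end{equation}
The even number $N$ can be taken as large as we wish; let $N\geq4$ and $N-1>\deg Q$. Applying the row of differential operators $w(\partial)^T$ to (\ref{grad}) gives, in the sense of distributions,
\begin{equation}\label{pde}
\sum_{k=1}^mP_k(\partial)\psi_k=0\quad\mbox{near the origin.}
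\end{equation}

\begin{lemma}
Let $P_1,\ldots,P_m$ be real forms of even degree $N\geq4$ with $P_k(x)\geq|x|^N$. There is $c>0$, depending only on these forms, with the following property. If $E|X_k|<\infty$, $EX_k=0$ for all $k$ and (\ref{pde}) holds, then $\sigma^2=\sum_kE|X_k|^2$ is finite and $E\exp(z|X_k|)<\infty$ for all $z\geq0$ with $z\sigma\leq c$.
\end{lemma}

\noindent{\it Proof of Lemma 2}. For even $r\geq N$ put $P_{k,r}(x)=|x|^{r-N}P_k(x)$. Then $P_{k,r}(x)\geq|x|^r$, and (\ref{pde}) holds with $P_{k,r}$ in place of $P_k$.

We show first that all moments are finite. Suppose that $E|X_k|^\alpha<\infty$ for all $k$ and some real $\alpha\geq1$. Then $f_k=T_k+O(|t|^\alpha)$, where $T_k$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$. Both $f_k-1$ and $T_k-1$ are $O(|t|)$, and the derivative of $\log z-z$ is $O(|z-1|)$ near $z=1$. Hence
\[\psi_k-f_k=\log T_k-T_k+O(|t|^{\alpha+1})=T_k^*+O(|t|^{\alpha+1})\]
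with a polynomial $T_k^*$ of degree at most $\alpha+1$.

Take an even $r\geq N$ with $r>\alpha+1$. Take also a smooth compactly supported $\chi$ whose Fourier transform $\hat\chi(x)=\int e^{i\ip tx}\chi(t)dt$ is nonnegative everywhere and at least $1$ for $|x|\leq2$; a multiple of the convolution square of a narrow even bump will do. For small $\delta>0$,
\[\sum_k\int\psi_k(\delta t)\,P_{k,r}(\partial)\chi(t)\,dt=0.\]
In the $k$th integral $T_k^*$ contributes nothing, $f_k$ contributes $i^rE\{P_{k,r}(\delta X_k)\hat\chi(\delta X_k)\}$, and the remainder contributes $O(\delta^{\alpha+1})$. Therefore
\[\sum_k\Pr(1\leq\delta|X_k|\leq2)\leq\sum_kE\{P_{k,r}(\delta X_k)\hat\chi(\delta X_k)\}=O(\delta^{\alpha+1}).\]
Using this for $\delta=2^{-j}$ we get $E|X_k|^{\alpha+1/2}<\infty$. By induction all moments are finite, so the $\psi_k$ are smooth near the origin.

The case $\sigma=0$ is trivial. Since (\ref{pde}) is preserved by a common change of scale, we may assume $\sigma=1$. Put $M_r=\sum_kE|X_k|^r$ and $\mu_r=M_r/r!$. Let $\tilde P_{k,r}$ be the symmetric $r$-linear form with diagonal $P_{k,r}$. It is the symmetrization of
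\[\tilde P_{k,N}(x_1,\ldots,x_N)\ip{x_{N+1}}{x_{N+2}}\cdots\ip{x_{r-1}}{x_r}.\]
So there is $L\geq1$, independent of $r$, such that
\begin{equation}\label{polar}
\Big|P_{k,r}(\partial)\prod_{j=1}^r\ip t{x_j}\Big|=r!\,|\tilde P_{k,r}(x_1,\ldots,x_r)|\leq L\,r!\prod_{j=1}^r|x_j|.
\end{equation}
Substitute the Taylor expansion of $f_k$ into $\psi_k=\sum_{l\geq1}(-1)^{l-1}(f_k-1)^l/l$ and use $\sum_kP_{k,r}(\partial)\psi_k(0)=0$. The terms with $l=1$ give $i^r\sum_kEP_{k,r}(X_k)$, of modulus at least $M_r$. The other terms are written as expectations over $l$ independent copies of $X_k$ and estimated by (\ref{polar}). This yields
\begin{equation}\label{rec}
\mu_r\leq L\sum_{l\geq2}\ \sum_{\substack{r_1+\ldots+r_l=r\\ r_1,\ldots,r_l\geq2}}\mu_{r_1}\cdots\mu_{r_l},\qquad r\geq N\mbox{ even}.
\end{equation}
As $M_2=1$, H\"older's inequality gives $M_j\leq M_N^{(j-2)/(N-2)}$ for $2\leq j\leq N$. Thus (\ref{rec}) with $r=N$ bounds $M_N$ by a constant times $\max(1,M_N)^{(N-4)/(N-2)}$. It follows that $M_2,\ldots,M_N\leq L_1$, where $L_1$ depends only on $L$ and $N$.

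For odd $j\geq3$ and $z\geq0$, the inequality $M_j^2\leq M_{j-1}M_{j+1}$ implies $\mu_jz^j\leq\mu_{j-1}z^{j-1}+\mu_{j+1}z^{j+1}$. So for even $r$ the sum $\Phi_r(z)=\sum_{j=2}^r\mu_jz^j$ is at most three times its even part. By (\ref{rec}),
\[\Phi_r(z)\leq3L_1z^2+6L\,\Phi_r(z)^2\qquad\mbox{if }0\leq z\leq1\mbox{ and }\Phi_r(z)\leq1/2.\]
Put $\eta=1/(12L)$ and choose $c\in(0,1]$ with $3L_1c^2<\eta/2$. Then $\Phi_r$ cannot take the value $\eta$ on $[0,c]$. Since $\Phi_r(0)=0$, we have $\Phi_r(c)<\eta$ for every even $r$, whence $E\exp(c|X_k|)<\infty$. \hfill$\Box$

\begin{lemma}
Under (\ref{C}) there are $\theta\in(0,1)$ and $L_2\geq1$ with the following property. Let $K_1,\ldots,K_m$ be differentiable convex functions on an open convex set containing a point $s$ and the ball $\{x:|x|\leq\theta|s|\}$. Then
\[\max_k|\nabla K_k(s)|\leq L_2\Big\{\Big|\sum_kA_k\nabla K_k(s)\Big|+\max_k\max_{|x|\leq\theta|s|}|\nabla K_k(x)|\Big\}.\]
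\end{lemma}

\noindent{\it Proof of Lemma 3}. We may assume $s\neq0$. Denote the two terms in braces by $G_0$ and $G_1$. Put $\nu=s/|s|$ and $\rho=1/(2\max_k\|A_k\|)$. Let $y$ be any vector with $|y-w(\nu)|\leq\rho$, and let $v_k=A_k^Ty$. By (\ref{P}), $\ip{v_k}\nu\geq1/2$. Also $|y|,|v_k|\leq\beta$ for a constant $\beta\geq1$ independent of $\nu$ and $y$. The points $s_k=s-|s|v_k/(2\beta^2)$ therefore satisfy $|s_k|\leq\theta|s|$, where $\theta^2=1-1/(4\beta^2)$. By convexity along the segment from $s_k$ to $s$,
\[\ip y{A_k\nabla K_k(s)}=\ip{v_k}{\nabla K_k(s)}\geq\ip{v_k}{\nabla K_k(s_k)}\geq-\beta G_1.\]
The sum over $k$ of the left sides is at most $\beta G_0$, so each of them has modulus at most $\beta(G_0+mG_1)$. Since $y$ runs over a ball of radius $\rho$, we get $|A_k\nabla K_k(s)|\leq\beta(G_0+mG_1)/\rho$. Each $A_k$ is injective by (\ref{C}), and the lemma follows. \hfill$\Box$

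\medskip
\noindent{\it Proof of Lemma 1}. Centering changes $Q$ by a constant, so let $EX_k=0$. Let $\Omega$ be the interior of the convex set of $s\in\R^d$ at which all the functions $F_k(s)=E\exp\ip s{X_k}$ are finite. By Lemma 2, $0\in\Omega$. The $F_k$ are holomorphic in the tube $\Omega+i\R^d$, and (\ref{grad}) extends by analytic continuation to
\begin{equation}\label{hol}
\sum_kA_k\nabla F_k\prod_{l\neq k}F_l=Q^*\prod_lF_l,\qquad Q^*(z)=-iQ(-iz),
\end{equation}
in the whole tube. On $\Omega$ the functions $K_k=\log F_k$ are smooth and convex, and $\sum_kA_k\nabla K_k=Q^*$. Put $K=\sum_kK_k$.

{\it The $F_k$ are entire}. Suppose that $\Omega\neq\R^d$. For $s\in\Omega$ consider the exponentially tilted laws, with characteristic functions $F_k(s+it)/F_k(s)$. After centering they satisfy (\ref{grad}) with a polynomial of degree less than $N-1$, and hence (\ref{pde}) with the same forms $P_k$. For these laws $\sigma^2$ is the Laplacian $\Delta K(s)$. By Lemma 2 all $F_k(s+x)$ are finite when $|x|\sigma\leq c$, so that
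\begin{equation}\label{blow}
\Delta K(s)\geq c^2/{\rm dist}(s,\partial\Omega)^2,\qquad s\in\Omega.
\end{equation}
Let $s_0$ be a point of $\partial\Omega$ nearest to the origin, and $r_0=|s_0|$. Choose $r_1>r_0$ with $\theta r_1<r_0$ and set $\Omega_1=\Omega\cap\{|s|<r_1\}$. The ball $\{|x|\leq\theta r_1\}$ is a compact subset of $\Omega$, so by Lemma 3 the gradient $\nabla K$ is bounded on the bounded convex set $\Omega_1$. Integrating $\partial_j^2K\geq0$ along lines parallel to the $j$th axis, we obtain $\int_{\Omega_1}\Delta K<\infty$.

On the other hand, a hyperplane supporting $\Omega$ at $s_0$ also supports the ball $\{|s|<r_0\}$, so $\ip s{s_0}<r_0^2$ on $\Omega$. Hence each ray from the origin with direction $\nu$ close enough to $s_0/r_0$ meets $\partial\Omega$ at a distance $r(\nu)\in[r_0,r_1)$. By (\ref{blow}), $\Delta K(r\nu)\geq c^2/(r(\nu)-r)^2$ for $0\leq r<r(\nu)$. In polar coordinates this gives $\int_{\Omega_1}\Delta K=\infty$, a contradiction. Thus $\Omega=\R^d$.

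{\it The $F_k$ have finite order}. Put $G(r)=\max_k\max_{|s|\leq r}|\nabla K_k(s)|$. By Lemma 3,
\[G(r)\leq L_2G(\theta r)+L_3(1+r)^N\]
with a constant $L_3$. Iterating $O(\log r)$ times, until the radius is at most $1$, shows that $G$ grows at most polynomially. Then so do the $K_k$, and $|F_k(z)|\leq\exp K_k({\rm Re}\,z)$.

{\it The $F_k$ have no zeros}. Suppose that one of them vanishes at $z_0\in\mathbb{C}^d$. Let $H_k$ be the nonzero homogeneous part of lowest degree in the Taylor series of $F_k$ at $z_0$. The terms of degree $\sum_k\deg H_k-1$ in (\ref{hol}) give
\[\sum_kA_k\nabla H_k\prod_{l\neq k}H_l=0.\]
Let $q$ be an irreducible factor of the nonconstant polynomial $\prod_kH_k$, and write $H_k=q^{e_k}J_k$ with $J_k$ not divisible by $q$. Divide the last identity by $q^{e_1+\ldots+e_m-1}$ and reduce modulo $q$. We find that $q$ divides every coordinate of $(\sum_ke_kA_k)\nabla q$. These coordinates have degree less than $\deg q$, so they vanish. By (\ref{C}) the real matrix $\sum_ke_kA_k$ is injective on $\R^d$, hence on $\mathbb{C}^d$. Thus $\nabla q=0$, which is impossible.

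For each $t\in\R^d$ the characteristic function of $\ip t{X_k}$ is therefore an entire function of finite order without zeros. By Hadamard's theorem it is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), a polynomial whose exponential is a characteristic function has degree at most two. So every linear form in $X_k$ is Gaussian, and so is $X_k$. \hfill$\Box$

\section{The main results}

We can now decide for which matrices (\ref{rel}) characterizes the Gaussian law.

\begin{theorem}
Let $n\geq3$, and let $A_1,\ldots,A_m$ be real $p\times d$ matrices.\\
(i) Assume (\ref{C}). Independent random vectors $X_{kj}$ with finite means, not necessarily identically distributed, satisfy (\ref{rel}) iff all of them are Gaussian and the matrix $\sum_kA_k\,{\rm cov}(X_{kj})$ does not depend on $j$. In particular, if $X_{k1},\ldots,X_{kn}$ are identically distributed for each $k$, then (\ref{rel}) holds iff all $m$ populations are Gaussian.\\
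(ii) If (\ref{C}) fails, then (\ref{rel}) holds for independent samples from some $m$ populations that have moments of all orders and nonsingular covariance matrices and are not all Gaussian.
\end{theorem}

\noindent{\it Proof of Theorem 1}. Shifts of the $X_{kj}$ do not affect the validity of (\ref{rel}), so let $EX_{kj}=0$. The constant in (\ref{rel}) is then zero. By uniqueness of Fourier transforms, (\ref{rel}) is equivalent to
\begin{equation}\label{four}
E\Big\{\sum_{k,j}A_kX_{kj}\,\exp\Big(i\sum_l\ip{\tau_l}{S_l}\Big)\Big\}=0\quad\mbox{whenever }\tau_1+\ldots+\tau_n=0.
\end{equation}
Let $f_{kj}$ be the characteristic function of $X_{kj}$ and put $g_j=\sum_kA_k\nabla f_{kj}/f_{kj}$, so that $g_j(0)=0$. Where no $f_{kj}(\tau_j)$ vanishes, and in particular near the origin, (\ref{four}) reads
\[g_1(\tau_1)+\ldots+g_n(\tau_n)=0.\]
With only two nonzero arguments this gives $g_j(t)=-g_l(-t)$ for $j\neq l$. As $n\geq3$, all the $g_j$ coincide near the origin with one odd function $g$. With three nonzero arguments we get $g(t+t')=g(t)+g(t')$. Since $g$ is continuous,
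\begin{equation}\label{lin}
g_1(t)=\ldots=g_n(t)=Ct
\end{equation}
near the origin, for a constant matrix $C$. If the $f_{kj}$ have no zeros, the same argument shows that (\ref{rel}) is equivalent to (\ref{lin}) holding on all of $\R^d$.

Under (\ref{C}), Lemma 1 and (\ref{lin}) show that all $X_{kj}$ are Gaussian. For Gaussian vectors $g_j(t)=-\sum_kA_k\,{\rm cov}(X_{kj})\,t$, so (\ref{lin}) is exactly the condition on the covariances. This proves (i).

For (ii), let $\sum_k\lambda_kA_kv=0$ with $v\neq0$, $\lambda_k\geq0$, $\sum_k\lambda_k=1$. Take $X_{kj}=(\pi_{kj}-\lambda_k)v+\xi_{kj}$, where $\pi_{kj}$ is Poisson with mean $\lambda_k$, $\xi_{kj}$ is standard Gaussian, and all these variables are independent. The characteristic functions have no zeros, and
\[g_j(t)=i(e^{i\ip tv}-1)\sum_k\lambda_kA_kv-\sum_kA_kt=-\sum_kA_kt.\]
So (\ref{rel}) holds, while $X_{kj}$ is not Gaussian when $\lambda_k>0$. \hfill$\Box$

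\medskip
Neither the moment assumption nor the bound on $n$ can be relaxed. Under (\ref{C}), integrability of $\sum_kA_k\bar X_k$ already implies that of every $X_{kj}$, because the summands are independent and the $A_k$ are injective. For $n=2$, samples from any symmetric populations with finite means satisfy (\ref{rel}): the substitution $(X_{k1},X_{k2})\mapsto(-X_{k2},-X_{k1})$ preserves the joint law and the residuals and changes the sign of the sample means.

As an illustration, let $d=m=2$, $A_1=I$, and let $A_2$ be the rotation through an angle $\omega\in[0,2\pi)$. Then $\det(\lambda A_1+(1-\lambda)A_2)=|\lambda+(1-\lambda)e^{i\omega}|^2$. The angles $0$ and $\pi$ correspond to the two cases $a=b$ and $a=-b$ of (\ref{kagan}), and the characterization holds for every angle except $\pi$.

\medskip
We pass to two samples for which (\ref{C}) may fail. Let $A=A_1$ and $B=A_2$ be $d\times d$ matrices such that the polynomial $\det(\lambda A+(1-\lambda)B)$ is not identically zero. Denote by $\Lambda$ the finite set of its roots in $[0,1]$, and put $V_\lambda=\ker(\lambda A+(1-\lambda)B)$.

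\begin{theorem}
Let $A,B$ be as above and $n\geq3$. Take two independent samples of size $n$ from the laws of random vectors $X$ and $Y$ with finite means and nowhere vanishing characteristic functions $f_1,f_2$. Then (\ref{rel}) holds iff
\begin{equation}\label{form}
f_1=e^{q_1}\prod_{\lambda\in\Lambda}h_\lambda^{\lambda},\qquad f_2=e^{q_2}\prod_{\lambda\in\Lambda}h_\lambda^{1-\lambda},
\end{equation}
where $q_1,q_2$ are polynomials of degree at most two and each $h_\lambda$ is the nowhere vanishing characteristic function of an integrable random vector with values in $V_\lambda$.\\
In that case $X$ is the sum of a Gaussian vector and an independent vector with values in $\sum_{\lambda\in\Lambda\setminus\{0\}}V_\lambda$. The same holds for $Y$ with the subspace $\sum_{\lambda\in\Lambda\setminus\{1\}}V_\lambda$.
\end{theorem}

For $d=1$, $A=1$, $B=-1$ we have $\Lambda=\{1/2\}$ and $f_1=e^{q_1-q_2}f_2$, which is Theorem 2 of Kagan (2019). Akyol {\it et al.} (2012) studied linearity of $E(X\mid X+Y)$ under finite variances, which leads to an equation of type (\ref{grad}) with $Q=0$ that can be diagonalized. They found that coordinates belonging to different eigenvalues must be independent. The splitting into blocks below is of the same kind. In addition we have to deal with roots outside $[0,1]$, real or complex, for which Lemma 1 is used, and with Jordan blocks, for which we need the next lemma.

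\begin{lemma}
Let $S$ be an integrable centered random vector with a nowhere vanishing characteristic function $f=e^u$, and let $\nu\in\R^d$. If the distributional derivative $\partial_\nu^2u$ is constant on $\R^d$, then $\partial_\nu u$ is linear.
\end{lemma}

\noindent{\it Proof of Lemma 4}. Put $\ell=\partial_\nu u$ and $\gamma=-\partial_\nu^2u$. The function $\ell$ is continuous, $\ell(0)=0$, and
\begin{equation}\label{line}
f(t+y\nu)=f(t)\exp\{y\ell(t)-\gamma y^2/2\},\qquad y\in\R.
\end{equation}
Setting $t=0$ shows that $Z=\ip\nu S$ is Gaussian with variance $\gamma\geq0$. If $\gamma=0$, then $Z=0$ and $\ell=0$. Otherwise rescale $\nu$ so that $\gamma=1$. Fourier inversion of (\ref{line}) in $y$ gives, for each $t$ and almost all $z$,
\[E\{e^{i\ip tS}\mid Z=z\}=H(t)e^{-i\ell(t)z},\qquad H(t)=f(t)e^{\ell(t)^2/2}\neq0.\]
The left side is bounded, so $\ell(t)$ is real.

By the Cauchy--Schwarz inequality, every characteristic function $\phi$ satisfies
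\[|\phi(t+t')-\phi(t)\phi(t')|^2\leq(1-|\phi(t)|^2)(1-|\phi(t')|^2).\]
Apply this to the conditional law of $S$. If $\ell(t+t')\neq\ell(t)+\ell(t')$, taking the essential supremum over $z$ gives
\[(|H(t+t')|+|H(t)H(t')|)^2\leq(1-|H(t)|^2)(1-|H(t')|^2).\]
As $t'\to0$, the left side tends to $4|H(t)|^2>0$ and the right side tends to $0$, uniformly for $t$ in a compact set. Hence $\ell(t+t')=\ell(t)+\ell(t')$ for $t$ in any compact set and all sufficiently small $t'$. So $\ell$ is linear near the origin and has the same gradient at every point. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem 2}. We may take $X$ and $Y$ independent and centered. Put $\psi_k=\log f_k$. By the proof of Theorem 1, (\ref{rel}) is equivalent to
\begin{equation}\label{two}
A\nabla\psi_1(t)+B\nabla\psi_2(t)=Ct,\qquad t\in\R^d.
\end{equation}
The gradient of $\log h_\lambda$ takes values in $V_\lambda+iV_\lambda$. So under (\ref{form}) the left side of (\ref{two}) is affine, and it vanishes at the origin. This proves sufficiency.

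Assume now (\ref{two}). Choose a real $\lambda_0\notin[0,1]$ for which $\lambda_0A+(1-\lambda_0)B$ is invertible. After multiplying $A$ and $B$ on the left by its inverse, we may assume that this matrix is $I$. With $D=A-B$ we then have
\[\lambda A+(1-\lambda)B=I+(\lambda-\lambda_0)D.\]
The problem is invariant under replacing $X,Y,A,B$ by $TX,TY,TAT^{-1},TBT^{-1}$ with $T$ real and invertible. So we may assume that $D$ is block diagonal. It has a block $D_\lambda$ with the single eigenvalue $1/(\lambda_0-\lambda)$ for each $\lambda\in\Lambda$, and possibly one more block $D_*$ carrying all the other eigenvalues. The matrices $A$ and $B$ have the same block structure.

Put $u=\psi_1+\psi_2$ and $v_0=(1-\lambda_0)\psi_1-\lambda_0\psi_2$. Then (\ref{two}) reads $\nabla u+D\nabla v_0=Ct$. Denoting distributional Hessians by double primes, we get $u''+Dv_0''=C$ and, by symmetry of Hessians,
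\[Dv_0''-v_0''D^T=C-C^T.\]
Different blocks $D_\alpha,D_\beta$ have no common eigenvalue, so the linear map $H\mapsto D_\alpha H-HD_\beta^T$ is invertible. Hence the off-diagonal blocks of $v_0''$ are constant. The same is then true of $u''$, and of $\psi_1''$ and $\psi_2''$. Up to a quadratic polynomial, each $\psi_k$ is therefore the sum of its restrictions to the blocks. These restrictions are the logarithms of the characteristic functions of the corresponding subvectors, and they satisfy (\ref{two}) with the corresponding diagonal blocks of $A,B,C$. It suffices to prove (\ref{form}) for each block separately.

The block belonging to $D_*$ satisfies (\ref{C}), so there $\psi_1$ and $\psi_2$ are quadratic by Lemma 1.

Consider the block belonging to $\lambda\in\Lambda$, and keep the same letters for the restricted objects. Here $D$ is invertible, and $W=D^{-1}(I+(\lambda-\lambda_0)D)$ is nilpotent with kernel $V_\lambda$. With $v=(1-\lambda)\psi_1-\lambda\psi_2$, equation (\ref{two}) says that
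\begin{equation}\label{nil}
\nabla v+W\nabla u\quad\mbox{is linear.}
\end{equation}
As before, $Wu''-u''W^T$ is constant. Let $r\geq1$ be the least integer for which $W^ru''$ is constant, and suppose that $r\geq2$. Then $W^{r-1}u''(W^T)^{r-1}$ differs by a constant from $W^{2r-2}u''$, which is constant since $2r-2\geq r$. Thus $\partial_\nu^2u$ is constant for every $\nu$ in the range of $(W^T)^{r-1}$. By Lemma 4, applied to $X+Y$, the function $\partial_\nu u$ is linear for all these $\nu$. This means that $W^{r-1}u''$ is constant, contrary to the choice of $r$.

So $r=1$ and $W\nabla u$ is linear. By (\ref{nil}), $v$ is quadratic. Moreover $\partial_\nu u$ is linear for $\nu$ in the range of $W^T$, which is $V_\lambda^\perp$. If $\Pi$ is the orthogonal projection onto $V_\lambda$, integration along the segment from $\Pi t$ to $t$ shows that $u(t)-u(\Pi t)$ is quadratic. Now $h_\lambda(t)=\exp u(\Pi t)$ is the characteristic function of $\Pi(X+Y)$, and
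\[\psi_1=\lambda u+v,\qquad\psi_2=(1-\lambda)u-v.\]
This proves (\ref{form}).

For the last assertion return to the whole space, and put $V=\sum_{\lambda\in\Lambda\setminus\{0\}}V_\lambda$. Let $Z$ be the orthogonal projection of $X$ onto $V^\perp$. By (\ref{form}), $Z$ is Gaussian, say with covariance operator $\Sigma$, and
\[\psi_1(t+y)=\psi_1(t)-\ip{\Gamma t}y-\tfrac12\ip{\Sigma y}y,\qquad t\in V,\ y\in V^\perp,\]
with a linear map $\Gamma$. This map is real because $\psi_1(-x)=\overline{\psi_1(x)}$. If $\Sigma y=0$, then $\ip yX=0$ almost surely, and so $\ip{\Gamma t}y=0$. Hence $\Gamma=\Sigma J$ for a linear map $J:V\to V^\perp$. The vector $U=X-Z-J^TZ$ takes values in $V$, and the joint characteristic function of $(U,Z)$ has the logarithm
\[\psi_1(t+y-Jt)=\psi_1(t)+\tfrac12\ip{\Sigma Jt}{Jt}-\tfrac12\ip{\Sigma y}y.\]
Thus $U$ and $Z$ are independent, and $X=U+(Z+J^TZ)$ is the required decomposition. The argument for $Y$ is the same. \hfill$\Box$

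\medskip
In the setting of Theorem 2, $X$ must be Gaussian as soon as every convex combination giving positive weight to $A$ is invertible. The following example shows that this is false for three samples. Define $3\times3$ matrices by
\[\lambda_1A_1+\lambda_2A_2+\lambda_3A_3=\begin{pmatrix}a&0&-b\\0&b&a\\ \lambda_1&-\lambda_1&0\end{pmatrix},\qquad
\begin{array}{l}a=\lambda_1-\lambda_2+\lambda_3,\\ b=\lambda_1-2\lambda_2+\lambda_3.\end{array}\]
The determinant $\lambda_1(a^2+b^2)$ is positive for every convex combination with $\lambda_1>0$. Put $\varphi(x)=1/(1+x^2)$ and
\[f_1(t)=\frac{9+e^{i(t_1+t_2)}}{10},\qquad f_2(t)=\varphi(t_1)\varphi(t_2),\qquad f_3(t)=\varphi(t_2)\frac{f_2(t)}{f_1(t)}.\]
All three are characteristic functions of integrable vectors. Indeed, $f_2/f_1$ is the Fourier transform, in $(t_1,t_2)$, of
\[\frac{10}{36}\sum_{j\geq0}(-1/9)^je^{-|x_1-j|-|x_2-j|},\]
and this alternating series is nonnegative because its terms decrease in modulus ($e^2<9$). Direct substitution gives $\sum_kA_k\nabla\log f_k=0$. So (\ref{rel}) holds, although the first population is concentrated at two points. We leave open the description of all solutions for $m\geq3$ when (\ref{C}) fails.

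\section*{References}
Marcinkiewicz, J. Sur une propri\'et\'e de la loi de Gauss. {\it Math. Z.}, {\bf 44} (1939), 612--618.\\
\\
Zinger, A. A., Linnik, Yu. V. On an analytic generalization of the Cram\'er theorem (in Russian). {\it Vestnik Leningrad. Univ.}, no.~11 (1955), 51--56.\\
\\
Kagan, A. M., Linnik, Yu. V., Rao, C. R. On a characterization of the normal law based on a property of the sample average. {\it Sankhy\=a}, {\bf A 27} (1965), 405--406.\\
\\
Khatri, C. G., Rao, C. R. Functional equations and characterization of probability laws through linear functions of random variables. {\it J. Multivariate Anal.}, {\bf 2} (1972), 162--173.\\
\\
Kagan, A. M., Linnik, Yu. V., Rao, C. R. {\it Characterization Problems in Mathematical Statistics}. Wiley, New York (1973).\\
\\
Akyol, E., Viswanatha, K., Rose, K. On conditions for linearity of optimal estimation. {\it IEEE Trans. Inform. Theory}, {\bf 58} (2012), 3497--3508; arXiv:1104.1217.\\
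\\
Kagan, A. M. The KLR-theorem revisited. arXiv:1902.06800 (2019).
\end{document}
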